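# A Short Proof that oSARSA Learns an Optimal Plan

Claude

*Autonomous unpublished manuscript*

## Résumé

Dibangoye et Buffet ont montré qu'une seule fonction linéaire représente la valeur d'un plan optimal dans un Dec-POMDP, et que l'algorithme oSARSA apprend cette fonction. Nous donnons des preuves courtes et autonomes de ces deux résultats, sans convexité, sans contraction et sans théorème de convergence des martingales.

**Mots Clef.** Dec-POMDP, apprentissage par renforcement, convergence presque sûre.

## Abstract

Dibangoye and Buffet showed that one linear function represents the value of an optimal plan in a Dec-POMDP, and that the oSARSA algorithm learns this function. We give short, self-contained proofs of both statements. The representation follows by reading a finite sum in two ways. Convergence follows by backward induction from a scalar lemma, proved by expanding a square and a cube. No convexity, contraction, martingale convergence theorem or stochastic approximation theorem is used.

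**Keywords.** Dec-POMDPs, reinforcement learning, almost sure convergence.

## 1 Introduction

In a decentralized partially observable Markov decision process (Dec-POMDP), agents share a reward but act on private observations. A central planner can treat the problem as a deterministic MDP whose states, called occupancy states, are distributions over hidden states and joint histories [Oliehoek, 2013, Dibangoye et al., 2016]. Dibangoye and Buffet [2018], hereafter DB, carried this reduction over to learning. Their main result has two parts. The Q-value function of an optimal plan is linear, in finite and continuous models alike (their Theorem 1). In finite models, oSARSA converges to this function with probability one (their Theorem 3).

DB obtain the first part from an inductive description of the optimal Q-value function as an upper envelope, restated by Peralez et al. [2024, Lemma 1.1]. For the second, they take the convergence of temporal-difference learning as known. That step holds the analytic difficulty, and its usual proofs belong to two families.

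The *stochastic approximation* approach combines a contraction with a convergence theorem for the noise [Jaakkola et al., 1994, Tsitsiklis, 1994]. Recent treatments still control the noise by martingale convergence [Belomestny et al., 2026] or by the Robbins–Siegmund theorem [Chang and Bansal, 2026].

The *action-replay* approach builds an auxiliary MDP from past samples and compares it with the true one [Watkins and Dayan, 1992]. Its elementary version, due to Regehr and Ayoub [2021], still imports an almost sure Robbins–Monro theorem.

This paper proves both parts without these tools. Since histories grow at each step, the error in one table entry is driven only by bounded noise and by errors at the next control interval. One scalar lemma, proved in full below, handles both.

Section 2 fixes the notation. Section 3 proves the scalar lemma, the representation theorem and a lemma on exploration. Section 4 deduces convergence. Section 5 explains the conventions under which the convergence statement must be read.

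## 2 Evaluating Plans in Dec-POMDPs as oMDPs

### 2.1 Finite and Continuous Dec-POMDPs

A Dec-POMDP $M$ has hidden states $x\in X$, joint controls $u=(u^1,\dots,u^n)\in U$ and joint observations $z=(z^1,\dots,z^n)\in Z$. It is specified by an initial law $b_0$, a transition kernel $p(\mathrm dy,\mathrm dz\mid x,u)$, a reward with $|r(x,u)|\le c$, a horizon $\ell<\infty$ and a discount factor $\gamma\in[0,1]$. The average reward criterion is the case $\gamma=1$, up to scaling. All spaces and maps are measurable, and $M$ is *finite* if $X$, $U$ and $Z$ are.

At control interval $t$, agent $i$ knows its history $o^i_t=(u^i_{0:t-1},z^i_{1:t})$. A joint decision rule $a_t(\cdot\mid o)$ is a product of individual kernels $a^i_t(\cdot\mid o^i)$. A *plan* is a sequence $\rho=a_{0:\ell-1}$ of such rules. It is *optimal* if it maximizes
$$J(\rho)\doteq\mathbb E^\rho\sum_{t<\ell}\gamma^t r(x_t,u_t).$$

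### 2.2 Occupancy-State MDPs

An occupancy state $s_t$ is a law of $(x_t,o_t)$. We call a triple $v=(x,o,u)$ an *entry*, and write $r(v)=r(x,u)$. The length of $o$ gives the control interval of $v$. Let $s\odot a$ be the law of the entry obtained by drawing $(x,o)$ from $s$ and $u$ from $a(\cdot\mid o)$, and let $\langle\mu,f\rangle\doteq\int f\,\mathrm d\mu$.

The occupancy-state MDP (oMDP) has reward $R(s,a)\doteq\langle s\odot a,r\rangle$. Its next state $T(s,a)$ is the law of $(y,(o,u,z))$ when $(x,o,u)\sim s\odot a$ and $(y,z)\sim p(\cdot\mid x,u)$. We write $Q^\rho_t(s,a)$ for the discounted sum of the rewards $R$ collected by playing $a$ in $s$ at interval $t$, then following $\rho$. As $T$ is deterministic, the optimal Q-value function is $Q^*_t=\sup_\rho Q^\rho_t$.

A plan also defines a kernel $K_\rho$ on entries. From $(x,o,u)$ at interval $t<\ell-1$, draw $(y,z)$ from $p$ and $u'$ from $a_{t+1}(\cdot\mid o,u,z)$, then move to $(y,(o,u,z),u')$. At the last interval, set $K_\rho=0$. By construction, for $t<\ell-1$,
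$$(s\odot a)K_\rho=T(s,a)\odot a_{t+1}.\tag{1}$$

The *α-function* of $\rho$ is
$$q^\rho\doteq\sum_{k<\ell}\gamma^kK_\rho^k\,r .$$
Since $K_\rho^\ell=0$, it satisfies
$$q^\rho=r+\gamma K_\rho q^\rho,\qquad |q^\rho|\le \ell c.\tag{2}$$
Its restriction $q^\rho_t$ to interval $t$ depends only on $a_{t+1:\ell-1}$.

Let $\Omega^*_t\doteq\{q^\rho_t:\rho\text{ a plan}\}$. This is the set DB construct: they start from $\Omega^*_{\ell-1}=\{r\}$ and apply the backup in (2) with every choice of the next decision rule.

## 3 Learning with Plans

Three questions arise: why sampling noise vanishes, what function is to be learned, and why exploration finds an optimal plan.

### 3.1 Addressing Sampling Noise

The following lemma contains all the analysis we need. Its statement is standard, as is the separation of the noise from the remaining error [Tsitsiklis, 1994]. The simplification lies in the treatment of the noise.

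**Lemma 1.** *Let $(\mathcal F_\tau)$ be a filtration. Let $\beta_\tau\in[0,1]$ be $\mathcal F_\tau$-measurable, with $\sum\beta_\tau=\infty$ almost surely and $\mathbb E\sum\beta_\tau^2<\infty$. Let $w_\tau$ be $\mathcal F_{\tau+1}$-measurable and bounded by a constant, with $\mathbb E[w_\tau\mid\mathcal F_\tau]=0$. Outside a null set, the following holds for all real sequences $(e_\tau)$ and $(\eta_\tau)$. If $\eta_\tau\to0$ and*
$$e_{\tau+1}=(1-\beta_\tau)e_\tau+\beta_\tau(w_\tau+\eta_\tau)$$
*for all large $\tau$, then $e_\tau\to0$.*

*Proof.* Rescale so that $|w_\tau|\le1$. Average the noise alone: set $m_1=0$ and $m_{\tau+1}=m_\tau+d_\tau$, where $d_\tau=\beta_\tau(w_\tau-m_\tau)$. Then $|m_\tau|\le1$ and $|d_\tau|\le2\beta_\tau$.

Expanding the square gives
$$\mathbb E[m_{\tau+1}^2-m_\tau^2]\le-2\,\mathbb E[\beta_\tau m_\tau^2]+4\,\mathbb E[\beta_\tau^2].$$
Summing, $\mathbb E\sum\beta_\tau m_\tau^2\le2\,\mathbb E\sum\beta_\tau^2<\infty$. So almost every outcome has $\sum\beta_\tau m_\tau^2<\infty$, $\sum\beta_\tau^2<\infty$ and $\sum\beta_\tau=\infty$. Fix such an outcome.

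Expanding the cube gives
$$|m_{\tau+1}^3-m_\tau^3|=\big|3m_\tau^2d_\tau+(m_{\tau+1}+2m_\tau)d_\tau^2\big|\le6\beta_\tau m_\tau^2+12\beta_\tau^2 .$$
The right side is summable, so $m_\tau^3$ converges, and hence so does $m_\tau$. The limit is $0$, since otherwise $\sum\beta_\tau m_\tau^2$ would diverge.

Finally, $f_\tau=e_\tau-m_\tau$ eventually obeys $f_{\tau+1}=(1-\beta_\tau)f_\tau+\beta_\tau\eta_\tau$. For any $\delta>0$ and all large $\tau$, this gives
$$|f_{\tau+1}|-\delta\le(1-\beta_\tau)(|f_\tau|-\delta).$$
Every tail product of the factors $1-\beta_\tau$ is zero, so $\limsup|f_\tau|\le\delta$. Thus $e_\tau=f_\tau+m_\tau\to0$. □

The lemma asks for no measurability of $e_\tau$ or $\eta_\tau$. We may therefore measure errors against a limit that depends on the whole run.

Deducing convergence from a weighted summable series and small increments is an idea found in Alber et al. [1998]. The cube is a discrete form of the device Tao [1997] used for a variant of Barbălat's lemma.

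### 3.2 Addressing Representation

Linearity of the value of a fixed plan is the classical idea behind α-vectors [Smallwood and Sondik, 1973], and DB use it for state values in their Lemma 1. Applied to entries, it gives their Theorem 1 with no prior study of $Q^*$.

**Theorem 1** (DB, Theorem 1). *Let $M$ be finite or continuous. For every plan $\rho$, interval $t$, occupancy state $s$ and decision rule $a$,*
$$Q^\rho_t(s,a)=\langle s\odot a,q^\rho_t\rangle.$$
*If $\rho^*=a^*_{0:\ell-1}$ is optimal and has occupancy states $s^*_t$, then*
$$q^{\rho^*}_t\in\operatorname*{arg\,max}_{q\in\Omega^*_t}\ \langle s^*_t\odot a^*_t,q\rangle .$$
*Moreover, every maximizer equals $q^\rho_t$ for some optimal plan $\rho$ beginning with $a^*_{0:t}$.*

*Proof.* By (1), the reward $k$ steps after playing $a$ in $s$ is
$$\langle(s\odot a)K_\rho^k,\,r\rangle=\langle s\odot a,\,K_\rho^kr\rangle .$$
Multiplying by $\gamma^k$ and summing proves the first claim.

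Any $q\in\Omega^*_t$ equals $q^\rho_t$ for a plan $\rho$ beginning with $a^*_{0:t}$, because these rules do not affect $q^\rho_t$. The plans $\rho$ and $\rho^*$ earn the same rewards before interval $t$, so
$$0\le J(\rho^*)-J(\rho)=\gamma^t\langle s^*_t\odot a^*_t,\ q^{\rho^*}_t-q\rangle .$$
This proves both remaining claims when $\gamma>0$. When $\gamma=0$, they hold because $\Omega^*_t=\{r\}$. □

Taking the supremum over $\rho$ in the first claim recovers DB's upper-envelope formula for $Q^*_t$. In particular, $Q^{\rho^*}_t$ and $Q^*_t$ agree at $(s^*_t,a^*_t)$.

### 3.3 Addressing Plan Selection

DB assume that every pair $(s_t,a_t)$ is visited. This need not mean that every plan is tried, since plans may differ on histories of probability zero. A single pair turns out to be enough. The proof uses the familiar sequence-form factorization [see Aras and Dutech, 2010].

**Lemma 2.** *In a finite $M$, the value $J(\rho)$ is determined by the last pair $(s_{\ell-1},a_{\ell-1})$ of $\rho$. Furthermore, some deterministic plan is optimal.*

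*Proof.* Let $h=(o_{\ell-1},u_{\ell-1})$ be the complete joint history. Then
$$\mathbb P^\rho(x_{0:\ell-1},h)=\mu(x_{0:\ell-1},h)\prod_{t,i}a^i_t(u^i_t\mid o^i_t),$$
where $\mu$ collects the factors $b_0$ and $p$. The product does not involve the hidden states, so the expected return given $h$ is the same for all plans under which $h$ can occur. Hence $J(\rho)$ is determined by the law of $h$, which is a marginal of $s_{\ell-1}\odot a_{\ell-1}$.

The same formula shows that $J$ is affine in each distribution $a^i_t(\cdot\mid o^i)$. These can therefore be replaced by point masses, one at a time, without lowering $J$. The best of the finitely many deterministic plans is thus optimal. □

## 4 Convergence of the oSARSA Algorithm

Let $M$ be finite. The algorithm keeps an *incumbent*, the best plan found so far. It also keeps a table $q$ indexed by the reachable entries, those with positive probability under some plan.

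**Algorithm 1** Tabular oSARSA

```
Start from any table q, with incumbent value −∞.
for episode τ = 1, 2, ... do
    Choose a trial plan (e.g., ε-greedily from q) and estimate its value.
    If it beats the incumbent, make it the incumbent.
    Call the incumbent ρ_τ, and update q by (3).
end for
```

As in DB's proof, the plan being evaluated is the best one so far, and an accepted plan is an improvement. Their pseudocode writes the acceptance test with $\geqslant$. The last sentence of Theorem 2 and Section 5 deal with that variant.

Given a deterministic sequence of step sizes $\beta_\tau$, the update of entry $v$ is
$$q^{[\tau+1]}(v)=(1-\beta_\tau(v))\,q^{[\tau]}(v)+\beta_\tau(v)\,\big(r+\gamma\hat K_\tau q^{[\tau]}\big)(v),\tag{3}$$
where $0\le\beta_\tau(v)\le\beta_\tau$. Here $\hat K_\tau(v,\cdot)$ is the empirical law of the sampled successors of $v$, and is zero at the last interval. Sampling is unbiased:
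$$\mathbb E[\hat K_\tau(v,\cdot)\mid\mathcal F^v_\tau]=K_{\rho_\tau}(v,\cdot).\tag{4}$$
The σ-field $\mathcal F^v_\tau$ records the run up to the moment these successors are drawn, including $\rho_\tau$ and $\beta_\tau(v)$. For an entry that is not updated, set $\beta_\tau(v)=0$ and $\hat K_\tau(v,\cdot)=K_{\rho_\tau}(v,\cdot)$.

The recursion in DB's proof is (3) with $\beta_\tau(v)=\beta_\tau$ and one sample per entry. Their batch rule (12) is (3) with $\beta_\tau(v)$ equal to $\beta_\tau$ times the frequency of $v$ in the batch. Exact backups, $\hat K_\tau=K_{\rho_\tau}$, are covered too.

**Theorem 2** (DB, Theorem 3). *Suppose that, almost surely:*

1. *the step sizes satisfy the Robbins–Monro conditions, $\sum_\tau\beta_\tau^2<\infty$ and $\sum_\tau\beta_\tau(v)=\infty$ for each $v$;*
2. *the estimates of occupancy states and rewards, hence of plan values, are exact;*
3. *the trial plans visit infinitely often each pair $(s_t,a_t)$ that a deterministic plan can reach.*

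*Then, with probability one, the incumbent is eventually a fixed optimal plan $\rho^*$, and $q^{[\tau]}\to q^*\doteq q^{\rho^*}$. If all optimal plans share one α-function $q^*$, convergence to $q^*$ also holds when ties replace the incumbent.*

*Proof.* By assumption 3, some trial plan has the same last pair as a deterministic optimal plan. By Lemma 2, this trial plan is optimal. By assumption 2, the incumbent is optimal from then on, and only a tie could replace it. In both cases of the theorem, therefore, $q^{\rho_\tau}=q^*$ for all large $\tau$.

Discard an initial segment of episodes so that $\beta_\tau\le1$. Define
$$e_\tau\doteq q^{[\tau]}-q^*,\qquad w_\tau\doteq\gamma(\hat K_\tau-K_{\rho_\tau})\,q^{\rho_\tau}.$$
By (2) and (4), $|w_\tau(v)|\le2\ell c$ and $\mathbb E[w_\tau(v)\mid\mathcal F^v_\tau]=0$. For large $\tau$, (2) gives $q^*=r+\gamma K_{\rho_\tau}q^*$, so (3) becomes
$$e_{\tau+1}(v)=(1-\beta_\tau(v))\,e_\tau(v)+\beta_\tau(v)\big(w_\tau(v)+\gamma(\hat K_\tau e_\tau)(v)\big).$$

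Apply Lemma 1 to each of the finitely many entries, from the last interval to the first, with $\eta_\tau=\gamma(\hat K_\tau e_\tau)(v)$. At the last interval, $\eta_\tau=0$. At an earlier one, $|\eta_\tau|$ is at most the largest error at the next interval, which tends to zero by induction. Hence $e_\tau(v)\to0$ for every $v$. □

The noise $w_\tau$ is defined through the true α-function of the incumbent, whereas DB define it through the learned table. This makes it bounded from the outset, so no bound on the iterates is needed.

## 5 Examples

DB's statement leaves implicit which plan is evaluated, which optimal α-function is meant, and how step sizes are counted. One small model shows that on each point the looser reading makes the statement false.

Take one agent, one state, one observation, $U=\{0,1\}$, $r=u$, $\ell=2$ and $\gamma=1$. A deterministic plan is a triple $(u_0;k_0,k_1)$, where $k_j$ is the control played after first control $j$. Then $q^\rho_0(j)=j+k_j$, and the optimal deterministic plans are $(1;0,1)$ and $(1;1,1)$.

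Let $\beta_\tau=1/\tau$, and start from the table of an optimal plan. If all entries are updated, $q_0^{[\tau+1]}(j)-j$ is the mean of $k_j$ over the first $\tau$ plans evaluated.

**Evaluating trial plans.** Suppose (3) evaluates the trial plan in place of the incumbent, and trial plans are independent and uniform. All three assumptions hold. Yet $q_0^{[\tau]}(1)\to3/2$, while every optimal plan has $q^\rho_0(1)=2$.

**Accepting ties.** Choose a uniform trial plan in episodes $2,4,8,\dots$ and a greedy one otherwise. The assumptions hold, and the incumbent is always optimal. The greedy step is indifferent to $k_0$, since history $0$ has probability zero. Let it alternate between $k_0=0$ and $k_0=1$ over blocks, each so long that the earlier episodes are a vanishing fraction of the total. If ties replace the incumbent, $q_0^{[\tau]}(0)$ has lower limit $0$ and upper limit $1$.

**Counting steps globally.** Keep this exploration schedule, reject ties, and update only the visited entries. Then $\sum\beta_\tau=\infty$, and every pair is visited infinitely often. Now start from $q_0(0)=-1$. This entry is updated only in episodes $2,4,8,\dots$, so it retains at least the fraction $\prod_{j\ge1}(1-2^{-j})>0$ of its initial error.

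The last difficulty cannot arise in the recursion DB analyze, where $\beta_\tau(v)=\beta_\tau$. Nor does it arise for their batch rule under uniform ε-greedy exploration with ε bounded away from zero. There, the mean of $\beta_\tau(v)$ given the earlier episodes is at least $\kappa\beta_\tau$, for some constant $\kappa>0$. Taking $\beta_\tau\le1$ and using $\exp(-b)\le1-b/2$ on $[0,1]$, we get
$$\mathbb E\exp\Big(-\sum_\tau\beta_\tau(v)\Big)\le\prod_\tau(1-\kappa\beta_\tau/2)=0$$
whenever $\sum\beta_\tau=\infty$. Assumption 1 then follows from the Robbins–Monro conditions on $\beta_\tau$ alone.

## 6 Discussion

For the representation theorem the saving is modest, since the linearity is classical. The upper-envelope lemma becomes a consequence of the theorem instead of a prerequisite.

The main saving is in the convergence theorem. DB's printed argument is brief because it assumes that temporal-difference learning converges. The standard proofs of that fact use a contraction, control of the iterates or an auxiliary process, and an almost sure limit theorem. Here backward induction replaces the first, the choice of $w_\tau$ removes the second, and the cube inequality replaces the third. The only probabilistic facts used in Lemma 1 are basic properties of conditional expectation and the almost sure finiteness of a nonnegative series with finite mean.

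The proof also shows how little is asked of exploration. To find an optimal plan, one visit to one final pair suffices, and neither greedy maximization nor DB's plan improvement theorem plays a role. As in DB, the convergence guarantee concerns finite models, tabular representations and exact estimates of plan values.
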